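# Long-time spatio-temporal averaging for non-expansive neuron models: the sharp relative speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Genadot's model of an axon whose $N-1$ ion channels switch at rates of order $1/\varepsilon$. When the slope of the averaged current does not exceed the threshold given by Poincaré's inequality, we bound the mean averaging error, uniformly over all times, by $C\min(1,\sqrt{\varepsilon N}+\varepsilon N^2)$. We construct a two-state model, with data independent of $\varepsilon$ and $N$, for which this is the exact order for small $\varepsilon$ and large $N$. Its long-time state converges to a profile that depends on $\lim\varepsilon N^2$, although the averaged model always returns to rest. For a class of two-state models at a cubic critical point, we find the long-time law at every relative speed of $\varepsilon\to0$ and $N\to\infty$.

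## 1 Introduction

This article determines how fast the ion channels of a non-expansive axon model must be, relative to their number, for the averaged model to remain valid at all times.

Stochastic conductance-based models couple a cable equation to a population of jump processes [1, 2]. Laws of large numbers and error estimates as the population size $N$ grows are proved in [1, 6, 15]. Averaging and fluctuations as the switching time $\varepsilon$ vanishes are studied in [8, 9]. Genadot [7] lets both parameters vary and obtains the sufficient condition $\varepsilon N^3\to0$. These results concern a fixed time horizon. Uniform-in-time averaging is known for diffusions under exponential stability assumptions [3], and invariant measures of rapidly modulated ODEs are expanded in [13]. Both works are finite dimensional. In our setting the number of channels diverges and the contraction rate may tend to zero.

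We keep the model of [7], including its grid and its mollifier, and remove the time horizon. We assume a slope condition that makes the limit equation non-expansive. The error is the supremum over time of the mean $L^2$ distance to the averaged solution. We prove three results.

* The error is $O(\sqrt{\varepsilon N}+\varepsilon N^2)$. Thus $\varepsilon N^2\to0$ suffices, even on an infinite horizon (Theorem 1).
* One explicit model attains this order, capped at $1$, for all small $\varepsilon$ and large $N$. Unless $\varepsilon N^2\to0$, its error does not tend to zero. When $\varepsilon N^2$ stays away from zero, this axon leaves its rest state on the time scale $\varepsilon^{-1}+N\varepsilon^{-1/2}$ (Theorem 2).
* At a cubic critical point, the long-time error has four regimes, separated by $\varepsilon\asymp N^{-3}$, $N^{-2}$ and $N^{-1}$. The Gaussian regime is exactly $\varepsilon N^3\to0$ (Theorem 3).

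The last two results concern critically tuned two-state channels with a constant relaxation rate. They do not assert that a relative speed is needed on a fixed horizon.

The mechanism is a self-interaction. An open channel raises the potential around itself and so lowers its own driving force. This shifts the mean current by an amount of order $\min(\varepsilon,\sqrt\varepsilon/N)$, which competes with a restoring force of order $N^{-2}$. Feedback of a channel on itself is familiar in calcium signalling [12], and channel noise near a bifurcation is studied in [10]. Noise-induced motion along a manifold of equilibria [11] and quartic critical laws [4, 5] are classical in other settings. Our proofs use Poisson equations, as in [7], and perturbed test functions [14]. The main work is to identify the self-interaction uniformly in $\varepsilon N^2$.

Section 2 presents the model and the upper bound. Section 3 describes the examples and states the lower bounds. Section 4 contains the proofs.

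## 2 The model and the general upper bound

Let $H=L^2(0,1)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Let $V=H^1_0(0,1)$, with $\|x\|_V=\|x'\|$. We write $\Delta$ for the Dirichlet Laplacian and $e_k(z)=\sqrt2\sin(k\pi z)$. Set
$$\psi(s)=e^{-1/(1-s^2)}1_{|s|<1},\qquad \phi_i(z)=N\psi(Nz-i)\quad(1\le i<N),$$
$$\hat\psi(\omega)=\int\psi(s)\cos(\omega s)\,ds,\qquad m=\hat\psi(0),\qquad\lambda=\pi^2/m^2 .$$

On $\mathbb R^{N-1}$ we use $\langle a,\tilde a\rangle=\frac1N\sum_i a_i\tilde a_i$ and its norm $|\cdot|$. We put $|\nabla a|^2=N\sum_{i=0}^{N-1}(a_{i+1}-a_i)^2$, with $a_0=a_N=0$. Products and functions of vectors are taken coordinatewise. Let $Bx=((x,\phi_i))_i$, so that $B^*a=\frac1N\sum_i a_i\phi_i$. Uniformly in $N$,
$$|Bx|\le C\|x\|,\quad |\nabla Bx|\le C\|x\|_V,\quad \|B^*a\|_V\le CN|a|,\quad |a|\le\max_i|a_i|\le|\nabla a|. \tag{1}$$
For the second bound, extend $x$ to an odd $2$-periodic function. Its mollification then vanishes at $0$ and $1$.

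A channel has a finite state space $E$. In state $y$ it carries the current $j(\zeta,y)=c_y(v_y-\zeta)$, where $c_y\ge0$. The model of [7, Section 3] is
$$\dot X=\Delta X+B^*j(\zeta,Y),\qquad \zeta=BX, \tag{2}$$
where $Y_i$ jumps from $y$ to $y'$ at rate $Q_{yy'}(\zeta_i)/\varepsilon$, and no two channels jump together.

**Assumption 1.** The generator $Q(\zeta)$ is bounded and Lipschitz in $\zeta\in\mathbb R$, and has a unique invariant law $\nu(\zeta)$. The initial state may be random and may depend on $(\varepsilon,N)$, but $\|X_0\|_V$ is bounded by a fixed constant.

The averaged current is $f(\zeta)=\sum_y\nu(\zeta)(y)j(\zeta,y)$. It is locally Lipschitz. The averaged model is
$$\dot{\bar X}=\Delta\bar X+B^*f(B\bar X),\qquad \bar X_0=X_0. \tag{3}$$

**Assumption 2.** $f'\le\lambda$ almost everywhere.

The formal limit of (3) is $\dot x=\Delta x+mf(mx)$. By Poincaré's inequality, Assumption 2 makes this equation non-expansive in $H$.

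Positive constants $c,C$ never depend on $\varepsilon$, $N$ or time. The symbol $\asymp$ denotes two-sided bounds with such constants.

**Proposition 1.** *Under Assumption 1, almost surely and for all $t\ge0$,*
$$\|X_t\|_V+\|\bar X_t\|_V+\int_t^{t+1}\|\dot X_r\|^2dr\le C.$$

*Proof.* Since $\zeta j(\zeta,y)\le C$, we have $\frac12\frac d{dt}\|X\|^2\le-\pi^2\|X\|^2+C$. So $X$ and the reaction term $F=B^*j(\zeta,Y)$ are bounded in $H$. Duhamel's formula and $\|e^{t\Delta}\|_{H\to V}\le Ct^{-1/2}e^{-t}$ bound $\|X_t\|_V$. The same argument applies to $\bar X$. Finally, $\|\dot X\|^2+\frac d{dt}\|X\|_V^2\le\|F\|^2$. ∎

In particular, the potentials $\zeta_i$ stay in a fixed interval. The same estimates bound $\limsup_t\|X_t\|_V$ independently of $X_0\in H$, so every invariant law is an admissible initial law.

**Theorem 1.** *Under Assumptions 1 and 2, for all $\varepsilon\in(0,1)$ and all sufficiently large $N$,*
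$$\sup_{t\ge0}\big(\mathbb E\|X_t-\bar X_t\|^2\big)^{1/2}\le C\min\big(1,\sqrt{\varepsilon N}+\varepsilon N^2\big).$$

## 3 Application to critical axons

### 3.1 Description of the critical models

A model is *critical* if the following conditions hold.

* $E=\{0,1\}$, $0<c_0<c_1$ and $v_0<0<v_1$.
* $Q_{01}=p$ and $Q_{10}=1-p$, where $p:\mathbb R\to(0,1)$ is smooth and Lipschitz.
* The function $g(\zeta)=\lambda\zeta-f(\zeta)$ is nondecreasing, with $g(0)=g'(0)=0$.

Such a model satisfies Assumption 2, and $g''(0)=0$. We call it *flat* if $g$ vanishes near $0$, and *cubic* if $g'''(0)>0$.

**Example.** Take $c_0=1$, $v_0=-2$, $c_1=2$, $v_1=1$ and $\lambda_1=\lambda+\frac32$. Let $\varsigma$ be smooth, even, supported in $[-1,1]$ and nonincreasing on $[0,1]$, with $\varsigma(0)=1$. Set
$$p(\zeta)=\frac12+\frac{\lambda_1\zeta\,\varsigma(\lambda_1\zeta)}{4-\zeta}\in\Big[\frac16,\frac56\Big].$$
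Then $g(\zeta)=\lambda_1\zeta(1-\varsigma(\lambda_1\zeta))$, so the model is critical. It is flat if $\varsigma=1$ near $0$, and cubic if $\varsigma''(0)<0$.

For a critical model and large $N$, Proposition 2 below gives
$$\|\bar X_t\|\le e^{-ct/N^2}\|X_0\|. \tag{4}$$
The averaged axon therefore returns to rest, and stays there if $X_0=0$.

We now define the coefficients of the long-time dynamics. The restoring force is measured by
$$\mu=\pi^4\Big(\frac1m\int s^2\psi(s)\,ds-\sum_{n\ne0}\frac{\hat\psi(2\pi n)^2}{m^2(2\pi n)^2}\Big), \tag{5}$$
which we show to be positive. The noise and the self-interaction have the sizes
$$\tau=\frac\varepsilon N,\qquad b=\frac{\beta(\varepsilon N^2)}{N^2},\qquad\text{where}\quad \beta(\kappa)=\frac\kappa{2\pi}\int_{\mathbb R}\frac{\hat\psi(\omega)^2}{1+\kappa\omega^2}\,d\omega. \tag{6}$$
The map $\beta$ is an increasing homeomorphism of $[0,\infty]$, and $b\asymp\min(\varepsilon,\sqrt\varepsilon/N)$. As $(\varepsilon,N)\to(0,\infty)$, we have $\tau=o(b)$ and $b=o(1/N)$.

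Let $q=p(1-p)$ and $D(\zeta)=j(\zeta,1)-j(\zeta,0)$. The function $D$ is affine, with slope $D'=c_0-c_1<0$. Define
$$h(u)=D'\int_0^1(Dq)(mue_1)\,me_1\,dz,\qquad \sigma(u)=\int_0^1(D^2q)(mue_1)\,(me_1)^2dz,\qquad \gamma=\frac{m^4g'''(0)}4 .$$

Let $J=\{u:g(\sqrt2mu)=0\}$. The zero set of $g$ is an interval contained in $(v_0,v_1)$, where $D>0$. On this set, $pD=\lambda\zeta-j(\zeta,0)$ and $(1-p)D=j(\zeta,1)-\lambda\zeta$ are positive and affine. Half their harmonic mean is $Dq$, which is therefore positive and concave there. Hence $J$ is a compact interval containing $0$, the function $h$ is negative and convex on $J$, and $\sigma(0)>0$.

For a flat model, put $u^*(0)=0$ and, for $\kappa\in(0,\infty]$,
$$F_\kappa(u)=h(u)-\frac{\mu u}{\beta(\kappa)},\qquad u^*(\kappa)=\inf\{u\in J:F_\kappa(u)<0\}.$$
Thus $u^*(\kappa)$ is the unique zero of $F_\kappa$ in $J$ if there is one, and is $\min J$ otherwise. It is strictly negative for every $\kappa>0$.

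### 3.2 Long-time averaging for these models

Limits are taken along arbitrary sequences $(\varepsilon,N)\to(0,\infty)$, with initial states as in Assumption 1. The horizon $T$ may depend on $(\varepsilon,N)$, and $\mathbf t$ denotes an independent time, uniform on $[0,T]$. If the initial law is invariant, then $X_{\mathbf t}$ has the stationary law, so the statements also cover all invariant laws.

**Theorem 2.** *Consider a flat critical model.*

*(a) If $\varepsilon N^2\to\kappa\in[0,\infty]$ and $bT\to\infty$, then $\mathbb E\|X_{\mathbf t}-u^*(\kappa)e_1\|\to0$.*

*(b) If $X_0=0$ and $bT\to0$, then $\sup_{t\le T}\mathbb E\|X_t\|\to0$.*

*(c) For all sufficiently small $\varepsilon$ and large $N$,*
$$\sup_{t\ge0}\mathbb E\|X_t-\bar X_t\|\asymp\min\big(1,\sqrt{\varepsilon N}+\varepsilon N^2\big).$$

So neither term in Theorem 1 can be improved. For a flat model, uniform-in-time averaging holds if and only if $\varepsilon N^2\to0$. In the example $f$ is odd, so the averaged equation does not even indicate the sign of the profile in (a).

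When the error does vanish, we can identify its law. Let $U$ have density proportional to
$$\exp\Big\{\frac1{\tau\sigma(0)}\Big(b\,h(0)\,u-\frac{\mu u^2}{2N^2}-\frac{\gamma u^4}4\Big)\Big\}, \tag{7}$$
and let $\ell$ be the positive solution of $N^{-2}\ell+\gamma\ell^3=b+\tau/\ell$.

**Theorem 3.** *Consider either a cubic critical model, or a flat critical model with $\varepsilon N^2\to0$. If $bT\to\infty$, then $\mathbb E|U|\asymp\ell$, and the Wasserstein-1 distance on $H$ between the laws of $X_{\mathbf t}$ and $Ue_1$ is $o(\ell)$.*

In the flat case, $\ell\asymp\sqrt{\varepsilon N}+\varepsilon N^2$. In the cubic case, rescaling (7) gives four regimes.

| Relative speed | Order of $\ell$ | Limit |
|---|---|---|
| $\varepsilon\ll N^{-3}$ | $(\varepsilon N)^{1/2}$ | $U/\sqrt{\varepsilon N}\Rightarrow\mathcal N(0,\sigma(0)/\mu)$ |
| $N^{-3}\ll\varepsilon\le N^{-2}$ | $\varepsilon^{1/3}$ | $U/b^{1/3}\to(h(0)/\gamma)^{1/3}<0$ |
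| $N^{-2}\le\varepsilon\ll N^{-1}$ | $\varepsilon^{1/6}N^{-1/3}$ | $U/b^{1/3}\to(h(0)/\gamma)^{1/3}<0$ |
| $N^{-1}\ll\varepsilon$ | $(\varepsilon/N)^{1/4}$ | $U/\tau^{1/4}$ has limiting density $\propto e^{-\gamma v^4/(4\sigma(0))}$ |

When $\varepsilon N^3\asymp1$, all three terms of (7) contribute, at the scale $\ell\asymp1/N$.

## 4 Proofs

### 4.1 Proof of Theorem 1

We first compute the spectral gap of $L=\Delta+\lambda B^*B$. We then correct the error by means of a Poisson equation, and conclude with an energy estimate.

**Step 1: The spectral gap.**

**Proposition 2.** *We have $\mu>0$. For large $N$, the lowest eigenvalue $\mu_N$ of $-L$ is simple, and $N^2\mu_N\to\mu$. It has a unit eigenvector $w$ such that $w\to e_1$ in $V$ and $W:=Bw=m_N(e_1(i/N))_i$, with $m_N\to m$. Writing $x^\perp=x-(x,w)w$, we have*
$$-(Lx,x)\ge\mu_N(x,w)^2+c\|x^\perp\|_V^2. \tag{8}$$

*Proof.* The sum in (5) is at most $\sum_{n\ne0}(2\pi n)^{-2}=\frac1{12}$. Positivity of $\mu$ then follows from
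$$\int_0^1(s^2-\tfrac1{12})\psi\ge e^{-1}\!\int_0^{1/\sqrt{12}}\!(s^2-\tfrac1{12})+e^{-2}\!\int_{1/2}^{1/\sqrt2}\!(s^2-\tfrac1{12})\ge-\frac{0.017}{e}+\frac{0.058}{e^2}>0 .$$

The vectors $\mathbf e_k=(e_k(i/N))_i$, $1\le k<N$, form an orthonormal basis. For $n\in\mathbb Z$ we have $Be_{k+2nN}=\hat\psi(\pi k/N+2\pi n)\mathbf e_k$ and $Be_{nN}=0$. So for $r<\pi^2$, the matrix $B(-\Delta-r)^{-1}B^*$ has eigenvectors $\mathbf e_k$ and eigenvalues
$$\Sigma_k(r)=\sum_{n\in\mathbb Z}\frac{\hat\psi(\pi k/N+2\pi n)^2}{\pi^2(k+2nN)^2-r}.$$
The equation $-Lx=rx$ reads $x=\lambda(-\Delta-r)^{-1}B^*Bx$. Hence the multiplicity of $r$ is the number of $k$ with $\lambda\Sigma_k(r)=1$.

For $r\le\pi^2/2$ and $k\ge2$, we have $\lambda\Sigma_k(r)\le\frac27+O(N^{-2})<1$. The function $\Sigma_1$ is continuous and strictly increasing. For fixed $r$, Taylor expansion gives
$$\lambda\Sigma_1(rN^{-2})=1+\frac{r-\mu}{\pi^2N^2}+o(N^{-2}).$$
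So $-L$ has exactly one eigenvalue in $(-\infty,\pi^2/2]$, and $N^2\mu_N\to\mu$. Its eigenvector is proportional to
$$\sum_n\frac{\hat\psi(\pi/N+2\pi n)}{\pi^2(1+2nN)^2-\mu_N}\,e_{1+2nN}.$$
The terms with $n\ne0$ have total $V$-norm $O(1/N)$, which gives the claims on $w$ and $W$.

On $w^\perp$, the form $-(Lx,x)$ dominates both $\frac{\pi^2}2\|x\|^2$ and $\|x\|_V^2-C\|x\|^2$. A convex combination of these bounds proves (8). ∎

For a critical model, $\dot{\bar X}=L\bar X-B^*g(B\bar X)$ and $\zeta g(\zeta)\ge0$. This proves (4).

**Step 2: The corrected error.** Let $\chi(\zeta,\cdot)$ be the $\nu(\zeta)$-centred solution of $Q(\zeta)\chi=f(\zeta)-j(\zeta,\cdot)$. It solves a nonsingular linear system with locally Lipschitz coefficients, so it is locally Lipschitz in $\zeta$. The vector $\chi_t=(\chi(\zeta_i,Y_i))_i$ has bounded entries and satisfies
$$d\chi_t=-\varepsilon^{-1}\big(j(\zeta,Y)-f(\zeta)\big)dt+r_t\,dt+dM_t,\qquad |r_t|\le C\|\dot X_t\|.$$
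The coordinates of $M$ are orthogonal martingales whose brackets grow at rate at most $C/\varepsilon$.

Set $S_t=\varepsilon\int_0^te^{(t-s)L}(B^*dM_s)^\perp$. Since $|(x,\phi_i)|\le C\|x\|_V$, inequality (8) gives $((-L)^{-1}\phi_i^\perp,\phi_i^\perp)\le C$. Therefore
$$\mathbb E\|S_t\|^2\le\frac{C\varepsilon}{N^2}\sum_i\int_0^\infty\|e^{sL}\phi_i^\perp\|^2ds\le\frac{C\varepsilon}N .$$

Put $a=B(X-\bar X)$. By Assumption 2 and Proposition 1, $f(BX)-f(B\bar X)=(\lambda-\alpha)a$ with $0\le\alpha_i\le C$. The process $Z=X-\bar X+\varepsilon B^*\chi-S$ then satisfies
$$dZ=\big[L(Z-\varepsilon B^*\chi)-B^*(\alpha a)+\varepsilon B^*r\big]dt+\varepsilon\langle W,dM\rangle\,w .$$

**Step 3: Conclusion.** Using $\mu_N\le-L\le-\Delta$, (1) and Young's inequality, we get
$$\begin{aligned}
(L(Z-\varepsilon B^*\chi),Z)&\le-\tfrac12\mu_N\|Z\|^2+C\varepsilon^2N^2,\\
-\langle\alpha a,BZ\rangle&\le C|BZ-a|^2\le C(\varepsilon^2+\|S\|^2),\\
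\varepsilon(B^*r,Z)&\le\tfrac14\mu_N\|Z\|^2+C\varepsilon^2N^2\|\dot X\|^2 .
\end{aligned}$$
The bracket of the martingale part of $Z$ grows at rate at most $C\varepsilon/N$. Hence
$$\frac d{dt}\mathbb E\|Z\|^2\le-\frac{\mu_N}2\mathbb E\|Z\|^2+\frac{C\varepsilon}N+C\varepsilon^2N^2\big(1+\mathbb E\|\dot X\|^2\big).$$
We have $\|Z_0\|\le C\varepsilon$ and $\mu_N\asymp N^{-2}$. Integrating with Proposition 1 gives $\mathbb E\|Z_t\|^2\le C(\varepsilon N+\varepsilon^2N^4)$. The same bound follows for $X-\bar X$, which is also bounded by a constant. ∎

### 4.2 Proofs of Theorems 2 and 3

The model is now critical, $\varepsilon$ is small and $N$ is large. The proof has six steps.

1. Record time-averaged identities, and introduce norms in which the channel noise is small.
2. Show that the dissipation is $O(b)$.
3. Show that rare excursions contribute only $o(b)$.
4. Derive an effective equation for the amplitude $u=(X,w)$.
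5. Solve it at the scale $\ell$, which proves Theorem 3.
6. Solve it at the scale $1$, which proves Theorem 2.

**Step 1: Identities and norms.** Write $\xi=Y-p(\zeta)$ and $\zeta^\perp=BX^\perp=\zeta-uW$. Let $\dot p=\frac d{dt}p(\zeta)$, so that $|\dot p|\le C\|\dot X\|$. We have
$$\dot X=LX+B^*\big(D(\zeta)\xi-g(\zeta)\big). \tag{9}$$
The drift of $\xi$ is $-\xi/\varepsilon-\dot p$. Channel $i$ flips at rate $\Gamma_i/\varepsilon$, where $\Gamma=2q(\zeta)+(1-2p(\zeta))\xi$ has entries in $[0,1]$.

Let $\mathbb E_T$ denote expectation at the time $\mathbf t$. The drift of a bounded process has $\mathbb E_T$-mean $O(1/T)$. So for a bounded, adapted, absolutely continuous vector process $G$ with integrable derivative,
$$\mathbb E_T\langle\xi,G\rangle=\varepsilon\mathbb E_T\langle\xi,\dot G\rangle-\varepsilon\mathbb E_T\langle\dot p,G\rangle+O(\varepsilon/T). \tag{10}$$

Let $\vartheta$ be a bounded Lipschitz vector function of $u$. Then $\langle\frac d{dt}p(uW),\vartheta\rangle$ is the time derivative of a bounded function of $u$. Subtracting it and integrating by parts gives
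$$|\mathbb E_T\langle\dot p,\vartheta\rangle|\le|\mathbb E_T\langle p(\zeta)-p(uW),\dot\vartheta\rangle|+C/T\le C\,\mathbb E_T\|X^\perp\||\dot\vartheta|+C/T. \tag{11}$$

For an adapted, absolutely continuous matrix process $A$, the drift of $\varepsilon\langle\xi,A\xi\rangle$ is
$$-2\langle\xi,A\xi\rangle+\frac1N\sum_iA_{ii}\Gamma_i-\varepsilon\langle\dot p,(A+A^{\mathsf T})\xi\rangle+\varepsilon\langle\xi,\dot A\xi\rangle. \tag{12}$$

For $s\in\{\varepsilon,1\}$, define the symmetric matrix $R_s$ by $\langle a,R_s^{-1}a\rangle=|a|^2+s|\nabla a|^2$. The dual norm is given by
$$|a|_s^2=\langle a,R_sa\rangle=|R_sa|^2+s|\nabla R_sa|^2\le|a|^2.$$
By (1), $|\nabla(\tilde aa)|\le2|\nabla\tilde a||\nabla a|$ and $|\tilde aa|\le|\nabla\tilde a||a|$. Duality then gives
$$|\tilde aa|_s\le2|\nabla\tilde a||a|_s,\qquad|\langle a,\tilde a\rangle|\le2|\nabla\tilde a||a|_s. \tag{13}$$

The matrix $R_s$ has eigenvectors $\mathbf e_k$ and eigenvalues $(1+4sN^2\sin^2\frac{\pi k}{2N})^{-1}\le(1+4sk^2)^{-1}$. Thus
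$$(R_s)_{ii}\le\delta_s:=2\min\big(1,(N\sqrt s)^{-1}\big),\qquad \delta_\varepsilon\ge\delta_1=2/N,\qquad \varepsilon\delta_\varepsilon\asymp b .$$

Define the dissipation $\mathcal E=-(LX,X)+\langle g(\zeta),\zeta\rangle+\varepsilon\|\dot X\|^2$. By (8) and the bound $g(\zeta_i)^2\le C\zeta_ig(\zeta_i)$,
$$\mu_Nu^2+\|X^\perp\|_V^2+|g(\zeta)|^2+\varepsilon\|\dot X\|^2\le C\mathcal E .$$
Taking $A=R_s$ in (12) and using Young's inequality, we obtain
$$\mathbb E_T|\xi|_s^2\le\delta_s+C\varepsilon\,\mathbb E_T\mathcal E+\varepsilon/T. \tag{14}$$

**Step 2: A bound on the dissipation.** Let $\Pi$ be the nearest-point projection in $H$ onto the segment $\{uw:um_N/m\in J\}$, and put $x^\circ=x-\Pi x$. Then $g(B\Pi x)=0$ and $\|X^\circ\|^2=\|X^\perp\|^2+\|(uw)^\circ\|^2$. Define
$$\theta_0(x)=D(Bx)Bx+\int_0^{Bx}D(r)\,dr,\qquad\theta_1(x)=\|x^\circ\|^2D(Bx)Bx^\circ .$$

**Proposition 3.** *For $k=0,1$,*
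$$|\mathbb E_T\langle\xi,\theta_k(X)\rangle|\le C\sqrt\varepsilon\,\mathbb E_T\big[\|X^\circ\|^k|\xi|_\varepsilon\sqrt{\mathcal E}+\mathcal E\big]+C\varepsilon/T .$$

*Proof.* On bounded subsets of $V$, (1) and the product bounds preceding (13) give
$$|\theta_k(x_1)-\theta_k(x_2)|\le C(\|x_1^\circ\|+\|x_2^\circ\|)^k\|x_1-x_2\|.$$
They also give the same inequality with $|\nabla\cdot|$ on the left and $\|x_1-x_2\|_V$ on the right. With $\vartheta=\theta_k(uw)$ and $\theta^\perp=\theta_k(X)-\vartheta$, it follows that
$$|\nabla\theta^\perp|+\sqrt\varepsilon\,\big(|\nabla\dot\vartheta|+|\dot\theta^\perp|\big)\le C\|X^\circ\|^k\sqrt{\mathcal E}.$$

Apply (10) to $G=\vartheta+R_\varepsilon\theta^\perp$. We have
$$|\langle\xi,\theta_k(X)-G\rangle|=|\langle(1-R_\varepsilon)\xi,\theta^\perp\rangle|\le\varepsilon|\nabla R_\varepsilon\xi||\nabla\theta^\perp|\le\sqrt\varepsilon\,|\xi|_\varepsilon|\nabla\theta^\perp|,$$
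$$\varepsilon|\langle\xi,\dot G\rangle|\le2\varepsilon|\xi|_\varepsilon\big(|\nabla\dot\vartheta|+|\dot\theta^\perp|\big),\qquad \varepsilon|\langle\dot p,R_\varepsilon\theta^\perp\rangle|\le C\sqrt\varepsilon\,\mathcal E .$$
By (11), the remaining term $\varepsilon|\mathbb E_T\langle\dot p,\vartheta\rangle|$ is at most $C\sqrt\varepsilon\,\mathbb E_T\mathcal E+C\varepsilon/T$. ∎

**Proposition 4.** *For every $T>0$,*
$$\mathbb E\|X_T\|^2+T\,\mathbb E_T\mathcal E\le\mathbb E\|X_0\|^2+C(bT+\varepsilon).$$

*Proof.* Test (9) against $\dot X$. The term $(LX-B^*g(\zeta),\dot X)$ is the derivative of a bounded process, so
$$\mathbb E_T\|\dot X\|^2=\mathbb E_T\langle\xi,D(\zeta)\dot\zeta\rangle+O(1/T).$$
Take $G=\int_0^\zeta D$ in (10). The term $\langle\dot p,G\rangle$ is again the derivative of a bounded process. Hence $\varepsilon\mathbb E_T\|\dot X\|^2=\mathbb E_T\langle\xi,G\rangle+O(\varepsilon/T)$.

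Now test (9) against $X$ and add the two identities:
$$\frac{\mathbb E\|X_T\|^2-\mathbb E\|X_0\|^2}{2T}+\mathbb E_T\mathcal E=\mathbb E_T\langle\xi,\theta_0(X)\rangle+O(\varepsilon/T).$$
By Proposition 3, Young's inequality and (14), the right side is at most $\frac12\mathbb E_T\mathcal E+Cb+C\varepsilon/T$ for small $\varepsilon$. The quantity $\mathbb E_T\mathcal E$ is finite by Proposition 1, so it can be absorbed. ∎

This proves Theorem 2(b). From now on we assume $bT\to\infty$. Then
$$1/T=o(b),\qquad\mathbb E_T\mathcal E=O(b),\qquad\mathbb E_T|\xi|_s^2=O(\delta_s). \tag{15}$$

**Step 3: Rare excursions.** The bounds (15) still allow excursions of size $1$ with probability of order $b$. These would be comparable to the self-interaction, so we must exclude them. Put $\rho=\frac1N\sum_i|\zeta_i^\perp|^3$.

**Proposition 5.**

*(i) If a process $\Lambda\ge0$ is uniformly bounded and $\mathbb E_T\Lambda\to0$, then $\mathbb E_T\Lambda|\xi|_s^2=o(\delta_s)$.*

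*(ii) $\mathbb E_T\|X^\circ\|\to0$.*

*(iii) $\mathbb E_T\rho=o(b)$.*

*Proof.* (i) Let $n=|\xi|_s^2/\delta_s$, so that $n\le N$. A flip of channel $i$ changes $n$ by $(\pm2(R_s\xi)_i+(R_s)_{ii})/(N\delta_s)$. The squares of these increments sum to at most $C(n+1)$.

Fix $r\ge2$. Let $\Phi(0)=0$, and let $\Phi'$ equal $0$ on $[0,r]$, equal $1$ on $[2r,\infty)$, and be affine in between. By (12), Taylor's formula and Young's inequality, the drift of $\varepsilon\Phi(n)$ is at most
$$\Phi'(n)(1-n)+C\varepsilon\mathcal E/\delta_s+C(n+1)/r .$$
The mean of this drift is $O(\varepsilon N/T)=o(1)$. Also $\varepsilon\mathbb E_T\mathcal E/\delta_s=o(1)$ and $\mathbb E_Tn=O(1)$. So $\limsup\mathbb E_T[n1_{n\ge2r}]\le C/r$, which implies (i).

(ii) By (15), both $\|X^\perp\|_V$ and $|g(\zeta)|$ tend to $0$ in mean square. Hence $\mathbb E_T\int_0^1g(mue_1)^2dz\to0$. The integral is a continuous function of the bounded variable $u$, and it vanishes only on $J$. Since $m_N\to m$, (ii) follows.

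(iii) Monotonicity of $g$ and $g(B\Pi X)=0$ give $\langle g(\zeta),BX^\circ\rangle\ge0$. Since $0\in J$, we have $u\,(X^\circ,w)\ge0$, and so $(LX,X^\circ)\le-c\|X^\perp\|_V^2$. Therefore
$$\tfrac14\tfrac d{dt}\|X^\circ\|^4=\|X^\circ\|^2(\dot X,X^\circ)\le-c\|X^\circ\|^2\|X^\perp\|_V^2+\langle\xi,\theta_1(X)\rangle .$$
By Proposition 3, Cauchy–Schwarz, (i) and (ii),
$$\mathbb E_T\|X^\circ\|^2\|X^\perp\|_V^2\le C\big(\varepsilon b\,\mathbb E_T\|X^\circ\|^2|\xi|_\varepsilon^2\big)^{1/2}+o(b)=o(b).$$
Finally, $\rho\le C\|X^\circ\|\|X^\perp\|_V^2$. Cauchy–Schwarz and (15) give (iii). ∎

Set $\eta=\langle\xi,D(uW)W\rangle$. Equation (9) gives
$$\dot u=\eta-\mu_Nu-\langle g(\zeta),W\rangle+D'\langle\xi,\zeta^\perp W\rangle.$$
The last three terms are bounded by $C\sqrt{\mathcal E}+C\|X^\perp\|_V|\xi|_1$. By (13), (15), Proposition 5(i) and $b=o(1/N)$,
$$\mathbb E_T\eta^2=O(1/N),\qquad\mathbb E_T(\dot u-\eta)^2=o(1/N). \tag{16}$$

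**Step 4: The effective equation.** In this step, $\ell$ is any sequence with $\sqrt\tau\le\ell\le1$. We first show that quadratic forms in $\xi$ can be averaged as if the channels were independent. Let $[A]_s$ be the best constant in $|\langle a,A\tilde a\rangle|\le[A]_s|a|_s|\tilde a|_s$. Testing on a coordinate vector gives $|A_{ii}|\le[A]_s\delta_s$.

**Proposition 6.** *Let $A(u)$ be a $C^1$ matrix function with $[A(u)]_s+\ell[A'(u)]_s\le C$ on the range of $u$. Then*
$$\mathbb E_T\langle\xi,A(u)\xi\rangle=\mathbb E_T\frac1N\sum_iA_{ii}(u)\,q(uW_i)+o(\delta_s).$$

*Proof.* Let $\tilde A$ solve $\varepsilon\frac d{dt}\tilde A=A(u)-\tilde A$, with $\tilde A=A(u)$ at time $0$. Then $\Lambda=[A(u)-\tilde A]_s$ is bounded, and
$$A(u_t)-\tilde A_t=\int_0^te^{-(t-r)/\varepsilon}A'(u_r)\dot u_r\,dr .$$
By (16), $\mathbb E_T\Lambda\le C\varepsilon\ell^{-1}\mathbb E_T|\dot u|\le C\sqrt\varepsilon$.

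Apply (12) to $\tilde A$. The mean of this drift is $O(\varepsilon/T)=o(\delta_s)$. The term with $\dot p$ has mean $O(\sqrt{\varepsilon b\delta_s})=o(\delta_s)$. By Proposition 5(i), we may drop the last term and replace $\tilde A$ by $A(u)$ at a cost $o(\delta_s)$. Thus
$$2\,\mathbb E_T\langle\xi,A(u)\xi\rangle=\mathbb E_T\frac1N\sum_iA_{ii}(u)\Gamma_i+o(\delta_s).$$

Replacing $\zeta$ by $uW$ in the coefficients of $\Gamma$ costs at most $C\delta_s\mathbb E_T\|X^\perp\|=o(\delta_s)$. It remains to bound $\mathbb E_T\langle\xi,G\rangle$, where $G_i=A_{ii}(u)(1-2p(uW_i))$. By (10), its absolute value is at most
$$C\varepsilon\delta_s\,\mathbb E_T\big(|\dot u|/\ell+\|\dot X\|\big)+C\varepsilon/T=o(\delta_s).\qquad∎$$

**Proposition 7.** *Fix $\varphi_0\in C_b^2(\mathbb R)$ and let $\varphi=\varphi_0(\cdot/\ell)$. Then*
$$\mathbb E_T\Big[\varphi(u)\big(b\,h(u)-\mu_Nu-\langle g(\zeta),W\rangle\big)+\tau\sigma(u)\varphi'(u)\Big]=o(b+\tau/\ell). \tag{17}$$

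*Proof.* We have $\mathbb E_T\varphi(u)\dot u=O(1/T)=o(b)$. By (9), it therefore suffices to evaluate $\mathbb E_T\varphi(u)\langle\xi,D(\zeta)W\rangle$.

We smooth the potential over the distance that it diffuses during one switching time. Let
$$\mathcal R=(1-\varepsilon L)^{-1},\qquad K=B\mathcal RB^*,\qquad\tilde\zeta=B\mathcal RX .$$
The operator $\mathcal R$ contracts the form $-(Lx,x)$, and $\mathcal Rw=w/(1+\varepsilon\mu_N)$. By (8),
$$|\nabla(\tilde\zeta-uW)|\le C(\mu_N|u|+\|X^\perp\|_V)\le C\min(1,\sqrt{\mathcal E}). \tag{18}$$
Since $\varepsilon L\mathcal R=\mathcal R-1$, equation (9) gives
$$\varepsilon\tfrac d{dt}\tilde\zeta=\tilde\zeta-\zeta+\varepsilon K\big(D(\zeta)\xi-g(\zeta)\big).$$

Apply (10) to $G=\varphi(u)D(\tilde\zeta)W$. Because $D$ is affine, the term $\tilde\zeta-\zeta$ turns $D(\tilde\zeta)$ into $D(\zeta)$ exactly. We obtain
$$\mathbb E_T\varphi(u)\langle\xi,D(\zeta)W\rangle=I_1+I_2-I_3+o(b),$$
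where
$$\begin{aligned}
I_1&=\varepsilon\,\mathbb E_T\,\varphi'(u)\dot u\,\langle\xi,D(\tilde\zeta)W\rangle,\\
I_2&=\varepsilon D'\,\mathbb E_T\,\varphi(u)\big\langle W\xi,K(D(\zeta)\xi-g(\zeta))\big\rangle,\\
I_3&=\varepsilon\,\mathbb E_T\,\varphi(u)\langle\dot p,D(\tilde\zeta)W\rangle .
\end{aligned}$$

*The diffusion term $I_1$.* By (13), (16), (18) and Proposition 5(i), $I_1=\varepsilon\mathbb E_T\varphi'(u)\eta^2+o(\tau/\ell)$. Apply Proposition 6 with $s=1$ and
$$A(u)a=\varphi_0'(u/\ell)\,\langle a,D(uW)W\rangle\,D(uW)W.$$
Here $A_{ii}(u)=\varphi_0'(u/\ell)D(uW_i)^2W_i^2/N$. The resulting Riemann sums converge uniformly for bounded $u$, so
$$I_1=\tau\,\mathbb E_T\sigma(u)\varphi'(u)+o(\tau/\ell).$$

*The term $I_3$.* By (18), replacing $\tilde\zeta$ by $uW$ costs at most $C\sqrt\varepsilon\,\mathbb E_T\mathcal E=o(b)$. By (11), (15) and (16), what remains is $O(\varepsilon\ell^{-1}\sqrt{b/N})+o(b)$. Since $b=o(1/N)$, we get $I_3=o(b+\tau/\ell)$.

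*The self-interaction $I_2$.* As quadratic forms,
$$(1-C\varepsilon)(1-\varepsilon\Delta)\le1-\varepsilon L\le1-\varepsilon\Delta. \tag{19}$$
Together with (1), this gives
$$0\le\langle a,Ka\rangle=\sup_{x\ne0}\frac{\langle a,Bx\rangle^2}{((1-\varepsilon L)x,x)}\le C|a|_\varepsilon^2 .$$
So $[K]_\varepsilon\le C$, and $0\le\varepsilon K_{ii}\le Cb$.

The contribution of $g$ to $I_2$ is therefore $O(\varepsilon\sqrt{\delta_\varepsilon b})=o(b)$. By (13) and Proposition 5(i), replacing $D(\zeta)$ by $D(uW)$ costs at most $C\varepsilon\mathbb E_T\|X^\perp\|_V|\xi|_\varepsilon^2=o(b)$. Now apply Proposition 6 with $s=\varepsilon$ and $A(u)a=\varphi(u)WK(D(uW)a)$, which is admissible by (13). This gives
$$I_2=D'\,\mathbb E_T\,\varphi(u)\frac1N\sum_i\varepsilon K_{ii}\,W_i\,(Dq)(uW_i)+o(b).$$

By (19),
$$\varepsilon K_{ii}=(1+O(\varepsilon))\,\tau\,\big(\phi_i,(1-\varepsilon\Delta)^{-1}\phi_i\big).$$
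If $\Delta$ is replaced by the Laplacian on the whole line, Plancherel's formula shows that $\tau(\phi_i,(1-\varepsilon\Delta)^{-1}\phi_i)$ equals $b$. By the maximum principle, the two resolvent kernels differ by at most $(2\sqrt\varepsilon)^{-1}e^{-r/\sqrt\varepsilon}$ when the source is at distance at least $r$ from $\{0,1\}$.

As $\tau=o(b)$, it follows that $\varepsilon K_{ii}/b\to1$ uniformly for $i/N$ in compact subsets of $(0,1)$. The bound $\varepsilon K_{ii}\le Cb$ controls the other indices. Hence $I_2=b\,\mathbb E_T\varphi(u)h(u)+o(b)$. ∎

**Step 5: Proof of Theorem 3.** Let $\ell$ be as in the theorem, and put
$$\Theta=b+\tau/\ell=N^{-2}\ell+\gamma\ell^3.$$
Then $\ell\to0$ and $\tau/\ell^2\le N^{-2}+\gamma\ell^2\to0$, so Proposition 7 applies. It is enough to argue along subsequences. Since $|g'(\zeta)|\le C\zeta^2$ on bounded sets,
$$|\langle g(\zeta)-g(uW),W\rangle|\le C(u^2\rho^{1/3}+\rho). \tag{20}$$

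We first show that $u_{\mathbf t}/\ell$ is uniformly integrable and that $b=o(\ell^2)$. There are two cases.

*Case $\gamma\ell^2\le N^{-2}$.* Here $N^2b\le2\ell$ and $\varepsilon N\le2\ell^2$. So $\varepsilon N^2\to0$, $b\asymp\varepsilon=o(\ell^2)$, and $\sqrt{\varepsilon N}+\varepsilon N^2\le C\ell$. Theorem 1 gives $\mathbb E_T\|X-\bar X\|^2\le C\ell^2$. By (4), $\mathbb E_T\|\bar X\|\le CN^2/T=o(\ell)$. Uniform integrability follows.

*Case $\gamma\ell^2>N^{-2}$.* The model is cubic and $b\le\Theta\le2\gamma\ell^3$. Take $\varphi_0=\tanh$ in (17). As $u\varphi(u)\ge0$, we get $\mathbb E_T\varphi(u)\langle g(\zeta),W\rangle\le C\ell^3$. Monotonicity of $g$ and $g'''(0)>0$ give
$$\varphi(u)\langle g(uW),W\rangle\ge c|\varphi(u)||u|^3.$$
By (20), Young's inequality and Proposition 5(iii), $\mathbb E_T|\varphi(u)||u|^3\le C\ell^3$. Hence $\mathbb E_T|u|^3\le C\ell^3$, which again gives uniform integrability.

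Next take $\varphi_0\in C_c^\infty(\mathbb R)$. We claim that
$$\mathbb E_T\varphi(u)\big(\langle g(\zeta),W\rangle-\gamma u^3\big)=o(\Theta).$$
In the cubic case, Taylor's formula and (20) bound the left side by $o(\ell^3)+C\ell^2(\mathbb E_T\rho)^{1/3}+C\mathbb E_T\rho$, which is $o(\ell^3+b)$. In the flat case $\gamma=0$. On the support of $\varphi$, the condition $g(\zeta_i)\ne0$ then forces $|\zeta_i^\perp|\ge c$, so $|\langle g(\zeta),W\rangle|\le C\rho$ there. This proves the claim.

Pass to a subsequence along which
$$\Theta^{-1}\big(b,\ N^{-2}\ell,\ \tau/\ell,\ \gamma\ell^3\big)\to(\alpha_0,\alpha_1,\alpha_2,\alpha_3),\qquad \alpha_0+\alpha_2=\alpha_1+\alpha_3=1.$$
By (17), every limit law $\mathcal L$ of $u_{\mathbf t}/\ell$ satisfies, for all $\varphi_0\in C_c^\infty(\mathbb R)$,
$$\int\Big[\big(\alpha_0h(0)-\alpha_1\mu v-\alpha_3v^3\big)\varphi_0(v)+\alpha_2\sigma(0)\varphi_0'(v)\Big]\mathcal L(dv)=0 . \tag{21}$$

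This determines $\mathcal L$. If $\alpha_2>0$, it is a first-order linear equation in distributions, whose solutions are the multiples of one smooth positive function. If $\alpha_2=0$, then $\mathcal L$ is the point mass at the unique zero of the strictly decreasing polynomial in (21). That zero is not $0$, because $\alpha_0=1$ and $h(0)\ne0$. In both cases $\mathcal L$ is not the point mass at $0$.

By integration by parts in (7), the law of $U/\ell$ satisfies (21) with the coefficients taken before the limit. This also holds for $\varphi_0(v)=v$, which bounds its second moment. So $U/\ell$ and $u_{\mathbf t}/\ell$ both converge to $\mathcal L$ in Wasserstein-1 distance. In particular, $\mathbb E|U|\asymp\ell$. Finally,
$$\mathbb E_T\|X-ue_1\|\le\mathbb E_T\|X^\perp\|+\|w-e_1\|\,\mathbb E_T|u|=O(\sqrt b)+o(\ell)=o(\ell).\qquad∎$$

**Step 6: Proof of Theorem 2.** Part (b) was proved in Step 2.

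(a) The case $\kappa=0$ follows from Theorem 3. Let $\kappa>0$ and write $u^*=u^*(\kappa)$. We have $\tau=o(b)$ and $\mu_N/b\to\mu/\beta(\kappa)$. So (17) with $\ell=1$ reads
$$\mathbb E_T\varphi(u)F_\kappa(u)=b^{-1}\mathbb E_T\varphi(u)\langle g(\zeta),W\rangle+o(1). \tag{22}$$
By Proposition 5(ii), every limit law $\mathcal L$ of $u_{\mathbf t}$ is carried by $J$. On $J$, the function $F_\kappa$ is convex, and it is negative for $u\ge0$. It is therefore negative on $J\cap(u^*,\infty)$ and positive on $J\cap(-\infty,u^*)$.

Let $\varphi\ge0$ be smooth with compact support in $(u^*,\infty)$. On this support and for large $N$, every $uW_i$ exceeds the left endpoint of $\{g=0\}$ by a fixed margin. Hence $g(\zeta_i)\ge-C|\zeta_i^\perp|^3$. Since $W_i\ge0$, equation (22) and Proposition 5(iii) give $\int\varphi F_\kappa\,d\mathcal L\ge0$. So $\mathcal L$ has no mass to the right of $u^*$.

If the support of $\varphi$ lies in $(-\infty,u^*)$, then $uW_i\le0$ on it, and $g(\zeta_i)\le C|\zeta_i^\perp|^3$. This gives $\int\varphi F_\kappa\,d\mathcal L\le0$, so there is no mass to the left of $u^*$ either.

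Thus the bounded variable $u_{\mathbf t}$ tends to $u^*$ in probability. Since $\mathbb E_T\|X^\perp\|\to0$ and $w\to e_1$, part (a) follows.

(c) The upper bound is Theorem 1. Suppose the lower bound fails. Then the ratio of the two sides tends to $0$ along a sequence $(\varepsilon,N)\to(0,\infty)$ on which $\varepsilon N^2\to\kappa\in[0,\infty]$. Choose $T$ so large that $bT\to\infty$ and $N^2/T=o(\min(1,\sqrt{\varepsilon N}))$. By (4),
$$\sup_t\mathbb E\|X_t-\bar X_t\|\ge\mathbb E\|X_{\mathbf t}\|-CN^2/T .$$
If $\kappa>0$, then $\mathbb E\|X_{\mathbf t}\|\to|u^*(\kappa)|>0$ by (a). If $\kappa=0$, then $\mathbb E\|X_{\mathbf t}\|\asymp\sqrt{\varepsilon N}+\varepsilon N^2$ by Theorem 3. Both cases give a contradiction. ∎
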